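\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hF}{\widehat{\mathcal{F}}'_n}

\begin{document}

\title{An Elementary Proof of Validity for a Test of\\ $m$th-degree Inverse Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
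\maketitle

\begin{abstract}
This paper gives a short proof that the bootstrap test of inverse stochastic dominance of Jiang, Sun, and Hu has the correct asymptotic size and is consistent. Once the underlying uniform variables are fixed, the estimation error is linear in the population quantile function. One moment inequality then lets us replace the quantile function by a step function, in the sample and in the resample alike. What remains is the central limit theorem for finitely many proportions. No functional central limit theorem is invoked, and the distributions need only have finite means.
\end{abstract}

\section{Introduction}

Inverse stochastic dominance (ISD), due to \citet{muliere1989}, orders income distributions by repeated integrals of their quantile functions. \citet{aaberge2021} use its upward and downward versions to make welfare comparisons that second-degree dominance leaves open, and \citet{andreoli2018} tests it on a finite grid. \citet{JSH}, hereafter JSH, test it on the whole unit interval for every degree $m\ge3$, adapting the Lorenz dominance tests of \citet{BDB14} and \citet{SB21}. Their main result, Proposition 3.1, states that the rejection probability tends to the nominal level at nondegenerate null configurations and to one under every alternative.

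The proof of JSH starts from the weak convergence of the quantile process and its bootstrap version in $L^1$. This rests on empirical process theory and on the Hadamard differentiability of the inverse map \citep{K19}; see \citet{BK25} for the sharp condition. JSH then apply the bootstrap theory of \citet{FS19} and study the estimated contact set twice, in Hausdorff distance and in measure. \citet{zou2026} also pass through the quantile process when they test equality of repeatedly integrated quantile functions. The closest work to ours is \citet{BK26}, who avoid the quantile process. They write the integrated quantile process as an average of random functions plus a remainder, control the remainder in the sample and the resample by an exact area identity, apply the Hilbert space central limit theorem to the average, and establish bootstrap consistency. Their $L^1$ results cover all nonnegative variables with finite mean. Extended to two samples and combined with the remaining steps of JSH, they give the simplest earlier route to the proposition that we know of.

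The present paper proves the proposition without differentiating the inverse map and without an asymptotically linear representation of the estimator. We write the data as $Q(U_i)$, where $Q$ is the quantile function and the $U_i$ are uniform. The estimation error is nonlinear in the empirical distribution, but it is \emph{linear in $Q$}. Lemma \ref{lem.bound} bounds this linear map uniformly in the sample size, using only the variance of a sum of independent variables. It is therefore enough to treat indicator functions in place of $Q$, and for an indicator the estimator depends on a single sample proportion. The bootstrap needs no second estimate, because the same lemma applies to the empirical quantile function. Finally, a monotone bracketing argument treats both test statistics of JSH and both of their derivative estimators together. The proof uses no result from the papers above. It also dispenses with the density, higher moment, and maximal correlation conditions of JSH, although the sufficiency of a finite mean for the one-sample limit theory is due to \citet{BK26}.

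Several of the devices are classical. Replacing ranks by uniform variables, and extending a limit theorem from simple score functions by a uniform moment bound, go back to \citet{hajek1961,hajek1968}; see \citet{moore1968} for an elementary treatment of linear functions of order statistics. Writing the bootstrap quantile function as a composition follows \citet{BF81}. Enlarged contact sets appear in \citet{LSW10}, and enlarged sets of maximizers in \citet{CCR20}. The passage from processes to rejection probabilities is the argument of \citet{shapiro1991}, \citet{dumbgen1993}, and \citet{FS19}, which is short enough in $C([0,1])$ to be given in full.

\emph{\textbf{Notation.}}
The space $C([0,1])$ carries the supremum norm $\Vert\cdot\Vert_\infty$, and $\Vert f\Vert_1=\int_0^1|f(t)|\dd t$. We write $\leadsto$ for weak convergence, and $\PP^*$ and $E^*$ for probability and expectation given the data. All statistics are taken to be measurable. Besides the strong law of large numbers, we use the Lindeberg central limit theorem in this form: in a triangular array of rowwise i.i.d., centered, uniformly bounded vectors in $\mathbb R^d$ whose covariance matrices tend to $\Sigma$, the normalized row sums converge weakly to $N(0,\Sigma)$ \citep[Proposition 2.27]{vdV98}. The portmanteau, continuous mapping, Slutsky, Prokhorov, and Skorokhod theorems are used as in \citet{billingsley1999}.

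\section{Hypotheses of Inverse Stochastic Dominance}

We compare two cumulative distribution functions (CDFs) $F_1$ and $F_2$.

\begin{assumption}\label{ass.dist}
For $j=1,2$, $F_j$ is the CDF of a nonnegative random variable with finite mean $\mu_j$.
\end{assumption}

Let $Q_j(t)=\inf\{x:F_j(x)\ge t\}$ for $t\in(0,1)$, and set $Q_j(0)=Q_j(0+)$. This function is nondecreasing and left continuous, and $\Vert Q_j\Vert_1=\mu_j$. Fix $m\ge3$ and a direction, upward or downward; both are suppressed in the notation. For $p,s,t\in[0,1]$, define
\[
k(p,s)=\frac{|p-s|^{m-3}}{(m-3)!}\times
\begin{cases}1(s<p)&\text{(upward)},\\ 1(s>p)&\text{(downward)},\end{cases}
\qquad K(p,t)=\int_t^1k(p,s)\dd s,
\]
and let $\cK f(p)=\int_0^1K(p,t)f(t)\dd t$. Explicitly, $(m-2)!\,K(p,t)$ equals $(p-t)_+^{m-2}$ in the upward case and $(1-p)^{m-2}-(t-p)_+^{m-2}$ in the downward case. Hence $\cK Q_j$ is the curve that JSH denote by $\Lambda_j^m$ or $\tilde\Lambda_j^m$, respectively. The kernel $K$ is continuous, and
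\begin{equation}\label{eq.kernel}
0\le k\le1,\qquad 0\le K(p,t)\le1-t,\qquad |K(p,t)-K(p,t')|\le|t-t'|.
\end{equation}

\begin{definition}
We say that $F_1$ dominates $F_2$ at degree $m$, in the chosen direction, if $\cK Q_1\ge\cK Q_2$ on $[0,1]$.
\end{definition}

With $\phi=\cK(Q_2-Q_1)$, the hypotheses are
\[
\mathrm H_0:\ \phi(p)\le0\text{ for all }p\in[0,1],\qquad
\mathrm H_1:\ \phi(p)>0\text{ for some }p\in[0,1].
\]
Every function $\cK f$ vanishes at $p_0$, where $p_0=0$ in the upward case and $p_0=1$ in the downward case.

\section{Formulation of the Test}

For $j=1,2$, we observe an i.i.d.\ sample $\{X_i^j\}_{i=1}^{n_j}$ from $F_j$, with sizes indexed by $n$. Let $T_n=n_1n_2/(n_1+n_2)$ and $\lambda_n=n_1/(n_1+n_2)$.

\begin{assumption}\label{ass.data}
As $n\to\infty$, $T_n\to\infty$ and $\lambda_n\to\lambda\in[0,1]$. Either the two samples are independent, or they are matched: $n_1=n_2$ and the pairs $(X_i^1,X_i^2)$ are i.i.d.
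\end{assumption}

Let $C(a,b)=ab$ for independent samples, and let $C$ be any copula of $(X_i^1,X_i^2)$ for matched pairs. Rejection probabilities depend only on the law of the data, so we may and do take
\[
X_i^j=Q_j(U_i^j),\qquad\text{where }(U_i^1,U_i^2),\ i\ge1,\text{ are i.i.d.\ with CDF }C.
\]
Let $\hat Q_j$ be the empirical quantile function of the $j$th sample, and put
\[
\hat\phi=\cK(\hat Q_2-\hat Q_1),\qquad Z_n=T_n^{1/2}(\hat\phi-\phi).
\]
Since $Q_j$ preserves order, $\hat Q_j=Q_j\circ\Gamma_j$, where $\Gamma_j$ is the empirical quantile function of $\{U_i^j\}_{i=1}^{n_j}$. The next lemma, on which the paper rests, bounds the estimation error when $Q_j$ is replaced by a function that need not be monotone.

\begin{lemma}\label{lem.bound}
Let $\Gamma$ be the empirical quantile function of $n$ independent uniform variables on $(0,1)$. If $f$ is a Borel function on $(0,1)$ and $|f|\le g$ with $g$ nondecreasing and integrable, then
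\[
E\big\Vert n^{1/2}\cK(f\circ\Gamma-f)\big\Vert_\infty\le3\big(\Vert f\Vert_1\Vert g\Vert_1\big)^{1/2}.
\]
\end{lemma}

To describe the limit of $Z_n$, let $\cB_1$ and $\cB_2$ be jointly Gaussian Brownian bridges with $E[\cB_1(a)\cB_2(b)]=C(a,b)-ab$. Let $w_{1n}=-(1-\lambda_n)^{1/2}$ and $w_{2n}=\lambda_n^{1/2}$, with limits $w_1$ and $w_2$. Define
\begin{equation}\label{eq.G}
\GG(p)=-\sum_{j=1}^2w_j\int_{(0,1)}K(p,t)\cB_j(t)\dd Q_j(t).
\end{equation}
This is a random element of $C([0,1])$, by \eqref{eq.kernel} and
\begin{equation}\label{eq.mass}
\int_{(0,1)}(1-t)\dd Q_j(t)=\int_0^1\{Q_j(s)-Q_j(0)\}\dd s\le\mu_j.
\end{equation}
In the smooth setting of JSH, where $\mathrm dQ_j(t)=Q_j'(t)\dd t$, Fubini's theorem turns \eqref{eq.G} into $\sum_jw_j\int_0^1k(p,s)\mathcal V_j(s)\dd s$ with $\mathcal V_j(s)=-\int_0^sQ_j'(t)\cB_j(t)\dd t$. This is their limit $\GG_m^u$ or $\GG_m^d$.

The test statistic is $S_n=T_n^{1/2}\cF(\hat\phi)$ for a map $\cF:C([0,1])\to\mathbb R$, on which JSH place two conditions.

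\begin{assumption}\label{ass.F}
We have $\cF(h)=0$ whenever $\max_ph(p)=0$, and $\cF(h)>0$ whenever $\max_ph(p)>0$.
\end{assumption}

\begin{assumption}\label{ass.HD}
The map $\cF$ has a Hadamard directional derivative at $\phi$. That is, there is a continuous $\cF'_\phi:C([0,1])\to\mathbb R$ such that $\{\cF(\phi+t_nh_n)-\cF(\phi)\}/t_n\to\cF'_\phi(h)$ whenever $0<t_n\to0$ and $h_n\to h$.
\end{assumption}

Their two examples are $\cS=\cS_{[0,1]}$ and $\cI=\cI_{[0,1]}$, where for a nonempty closed set $B\subset[0,1]$,
\[
\cS_B(h)=\max_{p\in B}h(p),\qquad \cI_B(h)=\int_B\max\{h(p),0\}\dd p.
\]
When $\cF\in\{\cS,\cI\}$, we write $\cF_B$ for the corresponding map. It is $1$-Lipschitz and positively homogeneous in $h$, and nondecreasing in $B$. Both examples plainly satisfy Assumption \ref{ass.F}.

\subsection{Bootstrap Critical Value}

Draw $n_j$ observations with replacement from the $j$th sample. Independent samples are resampled independently, and matched pairs are resampled as pairs. This is the multinomial weighting of JSH. Let $\hat Q_j^*$ be the empirical quantile function of the $j$th resample, and put
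\[
\hat\phi^*=\cK(\hat Q_2^*-\hat Q_1^*),\qquad Z_n^*=T_n^{1/2}(\hat\phi^*-\hat\phi),\qquad S_n^*=\hF(Z_n^*),
\]
where $\hF:C([0,1])\to\mathbb R$ is computed from the data. At level $\alpha\in(0,1)$, the test rejects $\mathrm H_0$ when
\[
S_n>\hat c_n=\inf\{c\in\mathbb R:\PP^*(S_n^*\le c)\ge1-\alpha\}.
\]
For a general $\cF$, JSH ask that $\hF$ estimate the derivative in the following sense.

\begin{assumption}\label{ass.est}
For each compact $A\subset C([0,1])$, $\sup_{h\in A}|\hF(h)-\cF'_\phi(h)|\to0$ in probability.
\end{assumption}

For $\cF\in\{\cS,\cI\}$, they use the contact set estimator
\begin{equation}\label{eq.contact}
\hF=\cF_{\hat B},\qquad \hat B=\{p\in[0,1]:T_n^{1/2}|\hat\phi(p)|\le\tau_n\hat v(p)\},
\end{equation}
with positive tuning constants satisfying $\tau_n\to\infty$ and $T_n^{-1/2}\tau_n\to0$. Note that $p_0\in\hat B$. Here $\hat v=\max\{\hat\sigma^2,\xi\}^{1/2}$ for a fixed $\xi>0$, and
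\[
\hat\sigma^2(p)=\sum_{j,l=1}^2w_{jn}w_{ln}\int_0^1\!\!\int_0^1k(p,s)k(p,s')\hat\gamma_{jl}(s,s')\dd s\dd s',
\]
where $\hat\gamma_{jl}(s,s')$ is the sample covariance of $\hat Q_j(s)\wedge X_i^j$ and $\hat Q_l(s')\wedge X_i^l$. For independent samples, $\hat\gamma_{12}=\hat\gamma_{21}=0$.

\subsection{Asymptotic Size and Power}

Lemma \ref{lem.bound} delivers the sampling limit and the bootstrap limit together.

\begin{lemma}\label{lem.limit}
Under Assumptions \ref{ass.dist} and \ref{ass.data}, $Z_n\leadsto\GG$ in $C([0,1])$. Moreover, for almost every data sequence, $Z_n^*\leadsto\GG$ under $\PP^*$.
\end{lemma}

The next lemma verifies the general conditions for the two examples.

\begin{lemma}\label{lem.contact}
Let Assumptions \ref{ass.dist} and \ref{ass.data} and $\mathrm H_0$ hold. If $\cF\in\{\cS,\cI\}$ and $\hF$ is the estimator \eqref{eq.contact}, then Assumptions \ref{ass.HD} and \ref{ass.est} hold with $\cF'_\phi=\cF_{B_0}$, where $B_0=\{p:\phi(p)=0\}$.
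\end{lemma}

We can now state the main result.

\begin{proposition}\label{prop.test}
Let Assumptions \ref{ass.dist} and \ref{ass.data} hold. Suppose that either \emph{(a)} Assumptions \ref{ass.F}--\ref{ass.est} hold, or \emph{(b)} $\cF\in\{\cS,\cI\}$ and $\hF$ is the estimator \eqref{eq.contact}.
\begin{enumerate}[label=(\roman*)]
\item Under $\mathrm H_0$, $\PP(S_n>\hat c_n)\to\alpha$, provided that the CDF of $\cF'_\phi(\GG)$ is continuous and strictly increasing at its $1-\alpha$ quantile.
\item Under $\mathrm H_1$, $\PP(S_n>\hat c_n)\to1$.
\end{enumerate}
\end{proposition}

Case (a) contains Proposition 3.1 of JSH, for both directions, both sampling schemes, and all $m\ge3$. Case (b) is listed separately because the estimator \eqref{eq.contact} satisfies Assumption \ref{ass.est} only under $\mathrm H_0$, a restriction left implicit in their Lemma 3.4. Indeed, under $\mathrm H_1$, homogeneity gives $\cF'_\phi(\phi)=\cF(\phi)>0$, whereas $\cF_{\hat B}(\phi)\to0$ in probability by \eqref{eq.sets} below.

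\section{Proofs of Results}

\begin{proof}[Proof of Lemma \ref{lem.bound}]
Call the uniform variables $U_1,\ldots,U_n$, and let $N_i$ count those below $U_i$. Then $\Gamma=U_i$ on $J_i=(N_i/n,(N_i+1)/n]$. Adding and subtracting $n^{-1}\sum_if(U_i)K(p,U_i)$ gives
\begin{align*}
\cK(f\circ\Gamma-f)(p)={}&\sum_{i=1}^nf(U_i)\int_{J_i}\{K(p,t)-K(p,U_i)\}\dd t\\
&+\int_0^1k(p,s)\Big\{\frac1n\sum_{i=1}^nf(U_i)1(U_i\le s)-\int_0^sf(t)\dd t\Big\}\dd s.
\end{align*}
For $t\in J_i$, we have $|t-U_i|\le\{|N_i-(n-1)U_i|+1\}/n$. Given $U_i$, the count $N_i$ is binomial with parameters $n-1$ and $U_i$, so this bound has conditional mean at most $2n^{-1/2}$. By \eqref{eq.kernel}, the supremum norm of the first term has mean at most $2n^{-1/2}\Vert f\Vert_1$.

In the second term, the expression in braces is a centered average with variance at most $n^{-1}\int_0^sf(t)^2\dd t\le n^{-1}g(s)\Vert f\Vert_1$. Since $0\le k\le1$, the supremum norm of this term has mean at most
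\[
n^{-1/2}\Vert f\Vert_1^{1/2}\int_0^1g(s)^{1/2}\dd s\le n^{-1/2}\big(\Vert f\Vert_1\Vert g\Vert_1\big)^{1/2}.
\]
Add the two bounds and use $\Vert f\Vert_1\le\Vert g\Vert_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.limit}]
Resample the $U_i^j$ along with the $X_i^j$. Let $H_j$ be the empirical CDF of $\{U_i^j\}_{i=1}^{n_j}$, and let $H_j^*$ and $\Gamma_j^*$ be the empirical CDF and quantile function of its resample. The maps
\[
R_jf=n_j^{1/2}\cK(f\circ\Gamma_j-f),\qquad R_j^*f=n_j^{1/2}\cK(f\circ\Gamma_j^*-f\circ\Gamma_j)
\]
are linear in $f$ and vanish on constants, and
\[
Z_n=\sum_jw_{jn}R_jQ_j,\qquad Z_n^*=\sum_jw_{jn}R_j^*Q_j.
\]
Statements under $\PP^*$ below hold outside one null set of data sequences, because we apply the strong law only countably often. Note that $n_j\ge T_n\to\infty$.

\emph{Step 1: Indicators.} Let $a$ range over finitely many rationals in $(0,1)$. Jointly in $j$ and $a$,
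\[
n_j^{1/2}\{H_j(a)-a\}\leadsto\cB_j(a),\qquad\text{and}\qquad n_j^{1/2}\{H_j^*(a)-H_j(a)\}\leadsto\cB_j(a)\ \text{ under }\PP^*.
\]
Both follow from the Lindeberg theorem for vectors of indicators, applied to the pairs or to each independent sample. In the second, the covariance matrices are sample covariance matrices, which converge by the strong law. Since $\Gamma_j(t)\le a$ if and only if $t\le H_j(a)$, and likewise for the resample,
\[
R_j1_{(0,a]}=n_j^{1/2}\int_a^{H_j(a)}K(\cdot,t)\dd t,\qquad
R_j^*1_{(0,a]}=n_j^{1/2}\int_{H_j(a)}^{H_j^*(a)}K(\cdot,t)\dd t.
\]
The endpoints tend to $a$ in probability, and $\Vert K(\cdot,t)-K(\cdot,a)\Vert_\infty\le|t-a|$. Hence each expression converges weakly to $K(\cdot,a)\cB_j(a)$, jointly in $j$ and $a$, the second under $\PP^*$.

\emph{Step 2: Step functions.} For an integer $r\ge2$, let $Q_{jr}(t)=Q_j((\lceil rt\rceil-1)/r)$. Up to an additive constant, $Q_{jr}$ equals
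\[
-\sum_{i=1}^{r-1}\{Q_j(i/r)-Q_j((i-1)/r)\}1_{(0,i/r]}.
\]
Put $t_r=(\lfloor rt\rfloor+1)/r$. By Step 1 and $K(\cdot,1)=0$, both $\sum_jw_{jn}R_jQ_{jr}$ and, under $\PP^*$, $\sum_jw_{jn}R_j^*Q_{jr}$ converge weakly to the Riemann--Stieltjes sum
\[
\GG_r=-\sum_jw_j\int_{(0,1)}K(\cdot,t_r)\cB_j(t_r)\dd Q_j(t).
\]
As $r\to\infty$, the integrand tends in $C([0,1])$ to $K(\cdot,t)\cB_j(t)$. Its norm is at most $(1-t)\Vert\cB_j\Vert_\infty$ because $t_r>t$. By \eqref{eq.mass} and dominated convergence, $\Vert\GG_r-\GG\Vert_\infty\to0$ almost surely.

\emph{Step 3: Approximation.} Let $f_{jr}=Q_j-Q_{jr}$. Then $0\le f_{jr}\le Q_j$, and $f_{jr}\to0$ pointwise by left continuity. Hence $\varepsilon_{jr}=3(\Vert f_{jr}\Vert_1\mu_j)^{1/2}\to0$ as $r\to\infty$. Lemma \ref{lem.bound} gives $E\Vert R_jf_{jr}\Vert_\infty\le\varepsilon_{jr}$.

Given the data, the $j$th resample of uniform variables has the law obtained by applying $\Gamma_j$ to $n_j$ new independent uniform variables. Thus $\Gamma_j^*$ is distributed as $\Gamma_j\circ\Gamma$, with $\Gamma$ as in Lemma \ref{lem.bound} for sample size $n_j$. That lemma, with $f=f_{jr}\circ\Gamma_j$ and $g=Q_j\circ\Gamma_j$, and the strong law give
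\[
E^*\Vert R_j^*f_{jr}\Vert_\infty\le3\Big(\frac1{n_j}\sum_{i=1}^{n_j}f_{jr}(U_i^j)\cdot\frac1{n_j}\sum_{i=1}^{n_j}Q_j(U_i^j)\Big)^{1/2}\to\varepsilon_{jr}.
\]
So for every bounded $1$-Lipschitz $\psi:C([0,1])\to\mathbb R$, linearity and Step 2 yield
\[
\limsup_{n\to\infty}|E\psi(Z_n)-E\psi(\GG)|\le\varepsilon_{1r}+\varepsilon_{2r}+|E\psi(\GG_r)-E\psi(\GG)|,
\]
and the same bound holds with $E^*\psi(Z_n^*)$ in place of $E\psi(Z_n)$. Let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.contact}]
Let $B_\delta=\{p:|\phi(p)|\le\delta\}$. These compact sets contain $p_0$ and decrease to $B_0$ as $\delta\downarrow0$. Hence $\cF_{B_\delta}(h)\downarrow\cF_{B_0}(h)$, by compactness for $\cS$ and by dominated convergence for $\cI$. By Dini's theorem, the convergence is uniform over $h$ in any compact set. We place both the difference quotient and the estimator between $\cF_{B_0}$ and $\cF_{B_\delta}$.

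Under $\mathrm H_0$, $\{\cF(\phi+th)-\cF(\phi)\}/t=\cF(\phi/t+h)$ for $t>0$. The function $\phi/t+h$ equals $h$ on $B_0$ and is at most $h$ everywhere. If $2t\Vert h\Vert_\infty\le\delta$, it is below $-\Vert h\Vert_\infty$ outside $B_\delta$, and therefore
\[
\cF_{B_0}(h)\le\cF(\phi/t+h)\le\cF_{B_\delta}(h).
\]
Take $(t,h)=(t_n,h_n)$, and let $n\to\infty$ and then $\delta\downarrow0$. This proves Assumption \ref{ass.HD}.

Next, let $\bar X_j=\Vert\hat Q_j\Vert_1$ be the sample mean. Since $(\hat Q_j(s)\wedge X_i^j)^2\le\hat Q_j(s)X_i^j$, we have $\hat\gamma_{jj}(s,s)\le2\hat Q_j(s)\bar X_j$, whether the divisor is $n_j$ or $n_j-1$. The Cauchy--Schwarz inequality then gives $\hat\sigma^2\le2(\bar X_1+\bar X_2)^2$, so $\Vert\hat v\Vert_\infty=O_{\PP}(1)$. Also $\Vert Z_n\Vert_\infty=O_{\PP}(1)$ by Lemma \ref{lem.limit}. For each $\delta>0$, the event
\[
\Vert Z_n\Vert_\infty\le\tau_n\xi^{1/2},\qquad 2\tau_n\Vert\hat v\Vert_\infty\le\delta T_n^{1/2}
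\]
thus has probability tending to one. On this event, $p\in B_0$ implies $T_n^{1/2}|\hat\phi(p)|=|Z_n(p)|\le\tau_n\hat v(p)$, and $p\in\hat B$ implies $T_n^{1/2}|\phi(p)|\le\tau_n\hat v(p)+|Z_n(p)|\le\delta T_n^{1/2}$. Hence, whether or not $\mathrm H_0$ holds,
\begin{equation}\label{eq.sets}
\PP(B_0\subset\hat B\subset B_\delta)\to1.
\end{equation}
These inclusions give $\cF_{B_0}\le\cF_{\hat B}\le\cF_{B_\delta}$, which proves Assumption \ref{ass.est}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.test}]
We first record two facts in case (a). By Lemma \ref{lem.limit} and Skorokhod's theorem, there are versions of $Z_n$ that converge almost surely to a version of $\GG$. Applying Assumption \ref{ass.HD} to them, with $t_n=T_n^{-1/2}$, gives
\begin{equation}\label{eq.stat}
S_n-T_n^{1/2}\cF(\phi)\leadsto Y=\cF'_\phi(\GG).
\end{equation}
By Lemma \ref{lem.limit} and bounded convergence, $Z_n^*\leadsto\GG$ unconditionally. Prokhorov's theorem then provides, for each $\eta>0$, a compact $A$ with $\sup_n\PP(Z_n^*\notin A)\le\eta$. So Assumption \ref{ass.est} gives
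\begin{equation}\label{eq.boot}
S_n^*-Y_n^*\to0\text{ in probability},\qquad\text{where }Y_n^*=\cF'_\phi(Z_n^*).
\end{equation}
Since $\cF'_\phi$ is continuous, $Y_n^*\leadsto Y$ both unconditionally and, almost surely, under $\PP^*$.

(i). By Lemma \ref{lem.contact}, it suffices to treat case (a). As $\max_p\phi(p)=\phi(p_0)=0$, we have $\cF(\phi)=0$ and $S_n\leadsto Y$. Let $c$ be the $1-\alpha$ quantile of $Y$ and fix $\varepsilon>0$. By hypothesis,
\[
\PP(Y\le c-\varepsilon)<1-\alpha<\PP(Y<c+\varepsilon).
\]
The variable $e_n=\PP^*(|S_n^*-Y_n^*|>\varepsilon)$ has mean tending to zero by \eqref{eq.boot}, and
\begin{align*}
\PP^*(S_n^*\le c-2\varepsilon)&\le\PP^*(Y_n^*\le c-\varepsilon)+e_n,\\
\PP^*(S_n^*\le c+2\varepsilon)&\ge\PP^*(Y_n^*<c+\varepsilon)-e_n.
\end{align*}
By the portmanteau theorem, with probability tending to one the first right-hand side is below $1-\alpha$ and the second is above it, in which case $|\hat c_n-c|\le2\varepsilon$. Thus $\hat c_n\to c$ in probability and $S_n-\hat c_n\leadsto Y-c$. Since $Y$ has no atom at $c$, $\PP(S_n>\hat c_n)\to\PP(Y>c)=\alpha$.

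(ii). Both $S_n-T_n^{1/2}\cF(\phi)$ and $S_n^*$ are bounded in probability. In case (a), this follows from \eqref{eq.stat} and \eqref{eq.boot}. In case (b), their absolute values are at most $\Vert Z_n\Vert_\infty$ and $\Vert Z_n^*\Vert_\infty$, and Lemma \ref{lem.limit} applies. As $\cF(\phi)>0$, it follows that $S_n\to\infty$ in probability. The event $\hat c_n>M$ implies $\PP^*(S_n^*>M)>\alpha$, so Markov's inequality gives
\[
\PP(S_n\le\hat c_n)\le\PP(S_n\le M)+\alpha^{-1}\PP(S_n^*>M).
\]
Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\end{document}
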